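# LINEAR PROGRAMS THAT NO SMALL AFFINE REFORMULATION MAKES WELL CONDITIONED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the inequalities $2x_k-x_i-x_j\le b_{kij}$ in $n$ unknowns. We prove that every system of $N$ linear inequalities which has a fixed real matrix, has a right-hand side affine in $b$, and is solvable for the same $b$, satisfies $N\chi\ge 2^{\Omega(n^{1/13})}$. Here $\chi$ is the normalized Hoffman constant of its matrix. If the residual of the new system bounds that of the old one up to a normalized factor $\Lambda$, the same bound holds for $N\Lambda\chi$, with $\chi$ evaluated at a right-hand side that actually occurs. As a consequence, for an explicit polytope with at most $n^3$ facets, the product of size and circuit imbalance is $2^{\Omega(n^{1/13})}$ in every extended formulation.

AMS (MOS) Subject Classifications: 90C05, 90C25, 90C60

Key Words: Linear programming, Error bounds, Extended formulations, Unconstrained minimization

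## SIGNIFICANCE AND EXPLANATION

A linear program can be solved by descending a smooth convex function, but the descent is slow when the function has a long narrow valley. The same program can be written in many ways, and one may hope that a moderately larger version always has a well-shaped valley. We show that this hope fails when the data enter the new version linearly. For a simple family of programs, every such version either is enormous or has a matrix with an enormous condition number.

## 1. Introduction

Mangasarian [13] found the least-norm solution of a linear program by unconstrained minimization of a convex piecewise quadratic function. His aim was to open linear programming to gradient and relaxation methods. He eliminated a parameter by passing to a larger space, noted that the gradient method may be slow, and asked for faster ones. The linear rate of such methods is now known to be governed by Hoffman's constant [1,12], which can be exponentially large even for a matrix of small integers. It is natural to ask whether a further enlargement of the space could always make this constant moderate. We prove that it cannot.

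Throughout, $\|\cdot\|$ is the 2-norm, $t_+$ is the componentwise positive part of $t$, $e$ is a vector of ones and $e_i$ is a unit vector. For a solvable system $Bu\le h$, let $\chi(B,h)$ be the least number $\chi\ge1$ such that

$$\|B\|\operatorname{dist}\big(u,\{u' : Bu'\le h\}\big)\le\chi\,\|(Bu-h)_+\|\quad\text{for all }u. \tag{1}$$

Let $\chi(B)$ be the supremum of $\chi(B,h)$ over all such $h$. It is finite by Hoffman's theorem [9].

We study the system

$$2x_k-x_i-x_j\le b_{kij},\qquad i,j,k\in\{1,\dots,n\},\quad k\notin\{i,j\}, \tag{2}$$

written $Ax\le b$. It has fewer than $n^3$ rows. Let $\rho(b)$ be the least $t\ge0$ for which $Ax\le b+te$ is solvable, and put $\tau=2^{-\sqrt n}$. A *reformulation of size $N$* is a system of $N$ inequalities

$$Bu\le Gb+g \tag{3}$$

with the following two properties for every $b$ with $\|b\|_\infty\le1$:

- (R1) If (2) is solvable, then (3) is solvable.
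- (R2) If (3) is solvable, then $\rho(b)\le\tau$.

The real matrices $B,G$, the vector $g$ and the dimension of $u$ are arbitrary, except that they do not depend on $b$. They need not be efficiently computable, and $x$ need not be recoverable from $u$. Scalings, changes of variables, redundant constraints, auxiliary variables and equations (as pairs of inequalities) are all allowed.

Our main result (Theorem 1) is that, for an absolute constant $c>0$ and all large $n$, every reformulation satisfies

$$N\,\chi(B)\ge 2^{cn^{1/13}}. \tag{4}$$

Either factor alone can be made small. System (2) itself has $N<n^3$. At the other extreme, we may take $B=0$ and list the extreme rays of $\{w\ge0: A^Tw=0\}$ as the rows of $G$, which gives $\chi(B)=1$.

From Theorem 1 we obtain a lower bound for the circuit imbalance of extended formulations (Corollary 1). For reformulations that also control the residual, we show that a badly conditioned right-hand side can be found among the vectors $Gb+g$ themselves (Theorem 2).

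Reformulation can do a great deal. Every rational linear program reduces to a two-commodity flow problem [4], and a nearly optimal column scaling can be computed efficiently [3]. A reformulation with polynomial circuit imbalance would put the first-order method of [2] within reach. The known exponential lower bounds for extended formulations [5,17], which go back to Yannakakis [18], concern size alone. They say nothing about a system that is already small. We know of no earlier superpolynomial bound of the form (4) for a system with polynomially many small integer coefficients.

The combinatorial part of the proof adapts known ideas. Lemma 1 is a version of the argument by which Göös et al. [6] showed that low-degree Sherali–Adams proofs may need huge coefficients. Lemma 2 uses the selector construction of Raz and McKenzie [15], the partition of Göös, Pitassi and Watson [8], and Fourier decay as in Kothari, Meka and Raghavendra [11]. Matrices that count violated constraints were related to linear programs in [7,10]. We prove both lemmas in full because we need exponentially small errors. The new step is to extract a factorization with bounded coefficients from the conditioning of an arbitrary reformulation.

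Section 4 draws the consequences for the gradient method of [13].

## 2. Size against conditioning for an arbitrary reformulation

We start with two lemmas about a directed graph. Let $d\ge2$ be an integer, let $m$ be the least power of 2 with $m\ge132d^2$, and let $T=1+d(2d+2)$.

The graph has $T$ layers of $m$ *sites* each. Every site outside the last layer is the top of a complete binary tree, directed downwards, whose $m$ leaves are the sites of the next layer. The other nodes of these trees are all distinct. One site of the first layer is called the *root*. The graph has $\nu=\Theta(d^6)$ nodes. Sites of the first layer have depth 1, and depth increases by 1 along each arc. The greatest depth is $D=1+(T-1)\log_2m$.

For $z\in\{0,1\}^\nu$, call a node $v$ *stuck* if $z_v=1$ and no child of $v$ has value 1. Put

$$V(z)=\#\{\text{stuck nodes}\}+1-z_{\rm root}.$$

Then $1\le V\le\nu+1$. A *term* is a function $\lambda\,C(z)(1+\varphi(z))$ on $\{0,1\}^\nu$, where

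- $\lambda\ge0$;
- $C$ is the indicator that at most $d$ given coordinates have given values;
- $\varphi$ is a polynomial of degree at most $d$ with $|\varphi|\le\frac12$ on $\{0,1\}^\nu$.

**Lemma 1.** If a finite sum of terms differs from $KV-1$ by at most $\frac12$ everywhere on $\{0,1\}^\nu$, then $K\ge 4^d/2$.

*Proof.* A *configuration* $\sigma$ gives each site a state: it is idle, it is a sink, or it points to a site of the next layer. We require that the root is not idle and that no site points to an idle site. Let $z(\sigma)$ equal 1 exactly at the sites that are not idle and along the tree path from each pointing site to its target. Each coordinate of $z(\sigma)$ depends on the state of one site, and $V(z(\sigma))$ is the number of sinks. From now on we regard all functions as functions of $\sigma$.

A *pattern* is the indicator that given sites have given states. Each $C$ is a sum of patterns on at most $d$ sites. Hence the sum of terms is a sum of expressions $\lambda P(1+\varphi)$ with such patterns $P$. Let $S$ be the sum of those expressions whose pattern prescribes a sink, and put

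$$\Phi=KV-S,\qquad J=1+\sum_{P\text{ prescribes no sink}}\lambda P .$$

The hypothesis and $|\varphi|\le\frac12$ give

$$\tfrac12J\le\Phi\le\tfrac32J,\qquad \Phi\le KV. \tag{5}$$

Moreover, $\Phi$ is a linear combination of patterns on at most $2d$ sites, each of which prescribes a sink.

Let $\sigma$ have a single sink, in layer $t\le T-2d-2$, with all later layers idle. We shall find a configuration $\sigma'$ of the same kind, with its sink in layer $t+2d+2$, such that $J(\sigma')\ge4J(\sigma)$.

Choose independent uniformly random bijections $\pi_\ell$ from $\{1,\dots,m\}$ to layer $t+\ell$, for $\ell=1,\dots,2d+1$. *Track* $i$ is the sequence $\pi_1(i),\dots,\pi_{2d+1}(i)$. To activate a track, let each of its sites point to the next and make its last site a sink. For $1\le k\le m$, form $\sigma^k$ from $\sigma$ by letting the old sink point to $\pi_1(1)$ and activating tracks $1,\dots,k$. Put $p(k)=\mathbb E\,\Phi(\sigma^k)$.

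A pattern counted in $J(\sigma)$ does not involve the old sink. It remains true for $\sigma^1$ unless it involves a site of track 1, which has probability at most $d/m$. By (5),

$$p(1)\ge\tfrac12(1-d/m)J(\sigma). \tag{6}$$

We claim that $p$ agrees on $\{1,\dots,m\}$ with a polynomial of degree at most $2d$ that vanishes at 0. It suffices to prove this for the probability of one pattern of $\Phi$. That probability is identically zero unless the pattern prescribes a sink in layer $t+2d+1$. In that case some layer $t+\ell$ with $1\le\ell\le2d$ contains none of its sites. The part of the pattern before this layer depends only on $\pi_1,\dots,\pi_\ell$, and the part after it depends only on the remaining bijections. The two parts are therefore independent.

For fixed bijections, each part either is impossible or requires certain $i$ tracks to be active and certain $j$ tracks to be inactive, where $i+j$ is at most its number of sites. By symmetry, for the first part we may take the active tracks to be track 1 together with a random set of $k-1$ others, and count only tracks other than 1. For the second part we may take them to be a random set of $k$ tracks. The two probabilities are thus linear combinations, with coefficients independent of $k$, of

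$$\frac{(k-1)_i\,(m-k)_j}{(m-1)_{i+j}}\qquad\text{and}\qquad\frac{(k)_i\,(m-k)_j}{(m)_{i+j}},$$

respectively, where $(k)_i$ is the falling factorial. In the second part $i\ge1$, because a sink is prescribed. This proves the claim.

Let $\beta=\max_{1\le k\le m}p(k)$ and $\gamma=\max_{[0,m]}|p'|$. Markov's inequality [16] bounds the derivative of a polynomial of degree at most $2d$ on $[0,m]$ by $2(2d)^2/m$ times its maximum modulus there. Since $p(0)=0$ and $p(k)>0$ for $k=1,\dots,m$,

$$\gamma\le\tfrac{2}{33}\big(\beta+\tfrac12\gamma\big),\qquad\text{so}\qquad p(1)\le\gamma\le\beta/16.$$

By (5) and (6), some outcome of some $\sigma^k$ has $J(\sigma^k)\ge\frac{16}3(1-d/m)J(\sigma)$.

Now let all sinks of this configuration point to one uniformly random site of layer $t+2d+2$, and make that site a sink. Each pattern counted in $J$ again survives with probability at least $1-d/m$. Since $\frac{16}3(1-d/m)^2\ge4$, some choice gives the required $\sigma'$.

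Begin with the configuration in which the root is a sink and all other sites are idle, and take $d$ such steps. The result has $V=1$ and $J\ge4^d$. By (5), $K\ge4^d/2$. □

Put $\mu=128d\nu$. A *selector* is a vector $a\in\{1,\dots,\mu\}^\nu$, and a *table* is an array $y\in\{0,1\}^{\nu\times\mu}$. Together they determine $y[a]\in\{0,1\}^\nu$ by $y[a]_v=y_{v,a_v}$.

**Lemma 2.** Let $F_r,F'_r$, $r=1,\dots,R$, be nonnegative functions such that, for all selectors and tables,

$$\Big|KV(y[a])-1-\sum_{r=1}^RF_r(a)F'_r(y)\Big|\le\tfrac14. \tag{33a}$$

Then $RK(\nu+1)>2^{d-4}$.

*Proof.* Let $a$ and $y$ be independent and uniform. We first show that, for any set $X$ of selectors and any set $Y$ of tables, the function

$$z\mapsto\Pr\big(a\in X,\ y\in Y\ \big|\ y[a]=z\big) \tag{7}$$

is within $4\cdot2^{-d}$ of a sum of terms.

Remove parts from $X$ as long as what remains has density at least $2^{-d}$. Each time, take a largest set $I$ of nodes for which some value $a_I^0$ is taken by a fraction at least $(2/\mu)^{|I|}$ of the remaining selectors. The empty set always qualifies. Remove the part $X'$ with $a_I=a_I^0$. Since

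$$\mu^{\nu-|I|}\ge|X'|\ge(2/\mu)^{|I|}\,2^{-d}\mu^\nu,$$

we have $|I|\le d$. By maximality, for every set $U$ of nodes disjoint from $I$ and every value $a'$,

$$\Pr_{a\in X'}(a_U=a')\le(2/\mu)^{|U|}. \tag{8}$$

The selector $a$ is still uniform when $y[a]$ is given. So the final remainder of $X$ contributes at most $2^{-d}$ to (7).

Fix a part $X'$, of density $\xi$, and a vector $\zeta\in\{0,1\}^I$. Let $\mathbb E_\zeta$ denote expectation over tables with $y_{v,a_v^0}=\zeta_v$ for $v\in I$. When $z_I=\zeta$, the contribution of $X'$ to (7) is

$$\xi\,\mathbb E_\zeta\Big[1_Y(y)\ \mathbb E_{a\in X'}\prod_{v\notin I}\big(1+(-1)^{z_v+y_{v,a_v}}\big)\Big]=\xi\sum_{k\ge0}\mathbb E_\zeta[1_YQ_k],$$

where

$$Q_k=\sum_{|U|=k,\ U\cap I=\emptyset}\ \sum_{a'}\Pr_{a\in X'}(a_U=a')\prod_{v\in U}(-1)^{z_v+y_{v,a'_v}} .$$

For fixed $z$, $Q_k$ is a multilinear polynomial of degree $k$ in independent uniform signs. By orthogonality and (8), $\mathbb E_\zeta Q_k^2\le(2\nu/\mu)^k$.

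The Bonami inequality [14, Theorem 9.21] says that the $L_d$ norm of such a polynomial is at most $(d-1)^{k/2}$ times its $L_2$ norm. Put $\beta=\mathbb E_\zeta1_Y$. Hölder's inequality then gives

$$|\mathbb E_\zeta[1_YQ_k]|\le\beta^{1-1/d}(2d\nu/\mu)^{k/2}=\beta^{1-1/d}\,8^{-k}.$$

If $\beta<2^{-d}$, the whole contribution is at most $3\xi2^{-d}$, and we discard it. If $\beta\ge2^{-d}$, put

$$\varphi(z)=\beta^{-1}\sum_{k=1}^d\mathbb E_\zeta[1_YQ_k].$$

This is a polynomial in $z$ of degree at most $d$, and $|\varphi|\le\frac27$ because $\beta^{-1/d}\le2$. The contribution differs from the term $\xi\beta\,1[z_I=\zeta](1+\varphi(z))$ by at most $\xi8^{-d}$. Exactly one $\zeta$ applies to each $z$, and the densities $\xi$ sum to at most 1. This proves the assertion about (7).

By hypothesis, each product $F_rF'_r$ is bounded by $K(\nu+1)$. Decomposing both factors into level sets writes the product as a nonnegative combination of indicators of sets $X\times Y$, with total weight at most $K(\nu+1)$. Now average the hypothesis over the pairs with $y[a]=z$. We find that $KV-1$ is within $\frac14+4RK(\nu+1)2^{-d}$ of a sum of terms. If $RK(\nu+1)\le2^{d-4}$, Lemma 1 gives $K\ge4^d/2$, which is a contradiction. □

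We now place the graph inside system (2). Let $d$ be the largest integer with $\mu\nu+2\le n$. Then $d=\Theta(n^{1/13})$, so we can fix $c>0$ such that $d/4\ge cn^{1/13}$ for large $n$. Put

$$\varepsilon=2^{-D}n^{-3},\qquad\delta=2(D+2)\tau .$$

Since $D=O(n^{2/13}\log n)$, for large $n$ we have

$$2(D+2)\le n,\qquad\delta/\varepsilon\le2^{-\sqrt n/2}. \tag{9}$$

Also, $2^d$ eventually exceeds every fixed power of $n$. From here on $n$ is assumed large.

Use $\mu\nu+2$ of the unknowns, indexed by $\top$, $\bot$ and the pairs $(v,l)$, where $v$ is a node and $1\le l\le\mu$. Let $\mathcal R$ consist of the following rows of $A$, for all $l,l',l''$:

$$\begin{aligned}
&2x_\top-2x_{{\rm root},l},\\
&2x_{v,l}-x_{v',l'}-x_{v'',l''}&&(v\text{ has children }v',v''),\\
&2x_{v,l}-2x_\bot&&(v\text{ is in the last layer}).
\end{aligned}$$

Let $*$ denote the row $2x_\bot-2x_\top$.

For a selector $a$, let $\mathcal R(a)$ be the set of rows in $\mathcal R$ that involve only $\top$, $\bot$ and the pairs $(v,a_v)$. For a table $y$, set $y_\top=1$ and $y_\bot=0$. Let $\mathcal V(y)$ be the set of rows $2x_k-x_i-x_j$ in $\mathcal R$ with $y_k=1$ and $y_i=y_j=0$. Then

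$$|\mathcal R(a)\cap\mathcal V(y)|=V(y[a]). \tag{10}$$

Let $b^0$ equal 0 on $\mathcal R\cup\{*\}$ and 1 on the other rows. Define

$$b^y=b^0+n^{-3}\sum_{i\in\mathcal V(y)}e_i-\varepsilon e_*,\qquad b^a=b^0+\tfrac12\sum_{i\in\mathcal R\setminus\mathcal R(a)}e_i-\delta e_* .$$

All these vectors have $\infty$-norm at most 1.

**Lemma 3.** For every table $y$, the system $Ax\le b^y$ is solvable. For every selector $a$, $\rho(b^a)\ge2\tau$.

*Proof.* Put $x_\top=\varepsilon/2$ and $x_{v,l}=\varepsilon2^{{\rm depth}(v)-1}y_{v,l}$, and set the other unknowns to zero. Every row of $Ax$ is at most $\varepsilon2^D=n^{-3}$, and row $*$ equals $-\varepsilon$. In a row $2x_k-x_i-x_j$ of $\mathcal R\setminus\mathcal V(y)$, either $x_k=0$ or one of $x_i,x_j$ equals $2x_k$. Such a row is therefore nonpositive. Thus $Ax\le b^y$.

Suppose next that $Ax\le b^a+te$. Each row of $\mathcal R(a)$ gives $\max\{x_i,x_j\}\ge x_k-t/2$. Following $D+1$ of these rows from $\top$ to $\bot$ yields $2x_\bot-2x_\top\ge-(D+1)t$. Row $*$ gives $2x_\bot-2x_\top\le t-\delta$. Hence $t\ge\delta/(D+2)=2\tau$. □

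Fix a reformulation (3), and let

$$W=\{w\ge0:B^Tw=0\}.$$

System (2) is solved by $x=0$ for the right-hand sides $b^0$ and $b^0+e_i$, $i\in\mathcal R\cup\{*\}$. By (R1), we can choose solutions of (3) for them. Denote the corresponding slack vectors $Gb+g-Bu\ge0$ by $s^0$ and $s^i$.

Write $\mathcal V_0(y)=\mathcal V(y)\cup\{0\}$. The convex combination

$$t^y=\big(1-n^{-3}|\mathcal V(y)|\big)s^0+n^{-3}\sum_{i\in\mathcal V(y)}s^i \tag{11}$$

is then a slack vector of (3) for the right-hand side $b^y+\varepsilon e_*$.

**Lemma 4.** Let $w\in W$ satisfy $w^T(Gb^a+g)<0$. Then $\delta\,w^TGe_*\ge-w^T(Gb^a+g)>0$. If $w$ is scaled so that $w^TGe_*=1$, then $w^Ts^*\ge1$ and

$$w^Ts^i\le2\delta\qquad\text{for }i=0\text{ and for }i\in\mathcal R\setminus\mathcal R(a). \tag{12}$$

*Proof.* By (R1), the affine function $\ell(b)=w^T(Gb+g)$ is nonnegative on the box

$$\Big\{b^0+\sum_{i\in\mathcal R\setminus\mathcal R(a)}\theta_ie_i\ :\ 0\le\theta_i\le1\Big\}.$$

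The center of this box is $b^a+\delta e_*$, which gives the first assertion. After scaling, $\ell<\delta$ at the center. An affine function that is nonnegative on a box is at most twice its central value there. This gives (12), since $w^Ts^0=\ell(b^0)$ and $w^Ts^i=\ell(b^0+e_i)$. Finally, $w^Ts^*=\ell(b^0)+1\ge1$. □

Let $\kappa_+(B)\ge1$ be the largest ratio of two positive entries of a vector on an extreme ray of $W$. The next lemma is a standard kind of estimate.

**Lemma 5.** There is an $h$ such that $Bu\le h$ is solvable and $\chi(B,h)\ge\kappa_+(B)$.

*Proof.* We may assume $\kappa_+(B)>1$. Let $w$ lie on an extreme ray, have support $I$, and satisfy $w_l/w_j=\kappa_+(B)$. Up to a factor, $w_I$ is the only linear dependence among the rows of $B_I$. Hence there is a $u$ with $B_Iu=e_l/w_l-e_j/w_j$.

Put $h_I=0$, and $h_i=((Bu)_i)_+$ for $i\notin I$. The system $Bu'\le h$ is solved by 0, and each of its solutions has $B_Iu'=0$. For our $u$, the left side of (1) is therefore at least $1/w_j$, while $\|(Bu-h)_+\|=1/w_l$. □

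We can now prove the main result.

**Theorem 1.** For all large $n$, every reformulation (3) of size $N$ satisfies

$$N\chi(B)\ \ge\ N\kappa_+(B)\ \ge\ 2^{cn^{1/13}} .$$

*Proof.* The first inequality is Lemma 5. Write $\kappa=\kappa_+(B)$, and suppose that $N\kappa<2^{d/4}$. We shall construct a factorization that contradicts Lemma 2.

For each $j$ with $s^*_j>0$ and each $i\in\mathcal R\cup\{0\}$, put

$$L_{ji}=\{l: s^i_l\ge\varepsilon s^*_j/(2N\kappa)\}.$$

Write $w(L)$ for $\sum_{l\in L}w_l$. We claim that, for each table $y$,

$$\kappa\sum_{i\in\mathcal V_0(y)}w(L_{ji})-w_j\ge0\qquad\text{for all }w\in W. \tag{36}$$

It suffices to check this when $w$ lies on an extreme ray and $w_j=1$. The positive entries of $w$ then lie in $[1/\kappa,\kappa]$. By Lemma 3 and (R1),

$$0\le w^T(Gb^y+g)=w^Tt^y-\varepsilon w^T(s^*-s^0).$$

Consequently, by (11),

$$\varepsilon s_j^*\le\varepsilon w^Ts^*\le w^T(t^y+\varepsilon s^0)\le2N\kappa\max\{s^i_l: w_l>0,\ i\in\mathcal V_0(y)\}.$$

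So some $l$ with $w_l>0$ belongs to some $L_{ji}$ with $i\in\mathcal V_0(y)$. Since $\kappa w_l\ge1$, the claim follows. By Farkas' lemma there is a vector $\eta^{j,y}\ge0$ such that

$$\kappa\sum_{i\in\mathcal V_0(y)}w(L_{ji})-w_j=w^T\eta^{j,y}\qquad\text{for all }w\in W. \tag{13}$$

Now fix a selector $a$. By Lemma 3 and (R2), system (3) is unsolvable for $b^a$. Hence some $w$ on an extreme ray of $W$ has $w^T(Gb^a+g)<0$. Scale it as in Lemma 4, and choose $j=j(a)$ with $w_js^*_j\ge1/N$. If $l\in L_{ji}$ and $w_l>0$, then

$$w^Ts^i\ge\frac{w_j}{\kappa}\cdot\frac{\varepsilon s_j^*}{2N\kappa}\ge\frac{\varepsilon}{2N^2\kappa^2}>2\delta ,$$

where the last inequality uses (9) and $N\kappa<2^{d/4}$. It follows from (12) that $w(L_{ji})=0$ for $i=0$ and for $i\in\mathcal R\setminus\mathcal R(a)$.

Put $w^a=w/w_j$ and $K=N\kappa^2$. Then $\kappa w^a(L)\le K$ for every set $L$. By (10) and (13),

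$$KV(y[a])-1=(w^a)^T\eta^{j(a),y}+\sum_{i\in\mathcal R(a)\cap\mathcal V(y)}\big(K-\kappa w^a(L_{j(a),i})\big).$$

The first expression on the right is a sum of at most $N^2$ products of a nonnegative function of $a$ and a nonnegative function of $y$. There is one product for each value of $j(a)$ and each coordinate. The second expression is a sum of such products, one for each $i\in\mathcal R$. Lemma 2 therefore gives

$$2^{d-4}<(N^2+n^3)\,N\kappa^2\,n\le2n^4(N\kappa)^3<2n^42^{3d/4}.$$

This is false for large $n$. □

By duality, Theorem 1 also applies when the feasible region is fixed and the objective varies. The *circuit imbalance* $\kappa(E)$ of a matrix $E$ is the largest ratio $|w_i/w_j|$ of nonzero entries of a nonzero vector of minimal support in the kernel of $E$ [2,3].

**Corollary 1.** Let $n$ be large. Suppose that the polytope

$$P_n=\{w\ge0: A^Tw=0,\ e^Tw\le1\}$$

is an affine image of $Q=\{v\in R^N: Ev=h,\ v\ge0\}$, where $E$ and $h$ are real. Then $2N\kappa(E)\ge2^{cn^{1/13}}$. If $E$ is integral, the same bound holds with its largest absolute subdeterminant in place of $\kappa(E)$.

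*Proof.* Let $\Pi$ be the linear part of the affine map. Choose $v^0\in Q$ that is mapped to 0, and let $I$ be its support. The cone generated by $Q-v^0$ is

$$\{v: Ev=0,\ v_i\ge0\text{ for }i\notin I\},$$

and $\Pi$ maps it onto $\{w\ge0:A^Tw=0\}$.

Append to $E$ and $\Pi$ the negatives of their columns indexed by $I$, obtaining $\tilde E$ and $\tilde\Pi$. Then $\tilde\Pi$ maps $\{v\ge0:\tilde Ev=0\}$ onto the same cone. By Farkas' lemma, (2) is solvable exactly when $\tilde E^Tu\le\tilde\Pi^Tb$ is solvable. This is a reformulation of size at most $2N$.

An extreme ray of $\{v\ge0:\tilde Ev=0\}$ either pairs a column with its negative or is, up to signs, a kernel vector of $E$ of minimal support. Thus $\kappa_+(\tilde E^T)\le\kappa(E)$, and Theorem 1 applies. The last assertion follows from Cramer's rule. □

## 3. Conditioning at a right-hand side that actually occurs

The right-hand side supplied by Lemma 5 need not have the form $Gb+g$. We can obtain one of that form if a small residual in (3) guarantees a small residual in (2). Put

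$$\rho'(b)=\min_u\|(Bu-Gb-g)_+\|.$$

A reformulation has *distortion at most* $\Lambda\ge1$ if

$$\|G\|\,(\rho(b)-\tau)\le\Lambda\,\rho'(b)\qquad\text{whenever }\|b\|_\infty\le1. \tag{14}$$

This is a quantitative form of (R2). The factor $\|G\|$ makes it invariant under a rescaling of (3). System (2) itself has distortion 1.

**Theorem 2.** Let $n$ be large, and let (3) be a reformulation of size $N$ and distortion at most $\Lambda$. Then there is a $b$ with $\|b\|_\infty\le1$, for which (2) is solvable, such that

$$N\,\Lambda\,\chi(B,Gb+g)\ge2^{cn^{1/13}} .$$

*Proof.* We have $G\ne0$, because (3) is solvable for $b^y$ but not for $b^a$. Multiplying $G$ and $g$ by a positive number changes none of the quantities in the theorem, so we may take $\|G\|=1$. Let $\chi$ be the maximum of $\chi(B,Gb^y+g)$ over all tables $y$. Suppose that $N\Lambda\chi<2^{d/4}$.

Fix a table $y$, and let $u$ be the point whose slack vector is (11). Then

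$$Bu-Gb^y-g=\varepsilon Ge_*-t^y,$$

and the positive part of this vector has norm at most $\varepsilon$. By (1), there is a $u'$ with $Bu'\le Gb^y+g$ and $\|B(u'-u)\|\le\chi\varepsilon$. The vector

$$\sigma^y=Ge_*+B(u'-u)/\varepsilon$$

satisfies $\|\sigma^y\|\le2\chi$ and $\sigma^y\le t^y/\varepsilon$.

Define the componentwise minima $p^i=\min\{s^i/\varepsilon,\ 2\chi e\}\ge0$. Since $t^y$ is a convex combination of the $s^i$ with $i\in\mathcal V_0(y)$,

$$\eta^y:=\sum_{i\in\mathcal V_0(y)}p^i-\sigma^y\ge0 .$$

Fix a selector $a$, and let $\hat w$ be the residual $(Bu-Gb^a-g)_+$ at a point minimizing its norm. The optimality condition gives $\hat w\in W$ and $\hat w^T(Gb^a+g)=-\|\hat w\|^2$. By (14) and Lemma 3, $\|\hat w\|\ge\tau/\Lambda$. Lemma 4 now yields

$$\delta\,\hat w^TGe_*\ge\|\hat w\|\,\tau/\Lambda .$$

By (9), the vector $w^a=\hat w/(\hat w^TGe_*)$ therefore satisfies $\|w^a\|\le\Lambda\delta/\tau\le n\Lambda$.

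Put $K=2n\sqrt N\Lambda\chi$. Then $(w^a)^Tp^i\le K$ for all $i$, and $(w^a)^T\sigma^y=1$ for all $y$. By (10),

$$KV(y[a])-1=(w^a)^T\eta^y+\sum_{i\in\mathcal R(a)\cap\mathcal V(y)}\big(K-(w^a)^Tp^i\big)-\sum_{i\in\mathcal V_0(y)\setminus\mathcal R(a)}(w^a)^Tp^i .$$

By (12) and (9), the last sum lies between 0 and $2n^3\delta/\varepsilon\le\frac14$. The rest of the right side is a sum of at most $N+n^3$ products of the kind considered in Lemma 2. Hence

$$2^{d-4}<(N+n^3)Kn\le4n^5(N\Lambda\chi)^{3/2}<4n^52^{3d/8}.$$

This is false for large $n$. □

## 4. Computational implications

Consider the linear program with zero objective and constraints $Cu\le h$, $u\ge0$. The method of [13] minimizes

$$f(r,\alpha)=q^Tr+\tfrac12\|(M^Tr-\alpha q)_+\|^2+\tfrac12\|(-r)_+\|^2,\qquad M=\begin{pmatrix}0&C^T\\-C&0\end{pmatrix},\quad q=\begin{pmatrix}0\\h\end{pmatrix}. \tag{15}$$

A minimizer exists when the program is feasible [13, Theorem 1]. The gradient method proposed there uses a stepsize $0<\gamma<2/L$, where $L=1+(\|M\|+\|q\|)^2$.

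**Corollary 2.** Let $n$ be large, and let $Cu\le\hat Gb$, $u\ge0$ be a reformulation of size $N$, the sign constraints being counted.

(i) There are a feasible right-hand side $h$ and a starting point from which this gradient method needs at least $2^{cn^{1/13}}/(8N)$ iterations to halve its distance to the minimizers of (15).

(ii) If the distortion is at most $\Lambda$, the same holds with $2^{cn^{1/13}}/(8N\Lambda)$ iterations and with $h=\hat Gb$ for some $b$ for which (2) is solvable.

*Proof.* Let $B=\binom{C}{-I}$. In case (i), take the right-hand side of Lemma 5 and translate $u$ so that it has the form $\bar h=\binom h0$. In case (ii), take the right-hand side $\bar h=\binom h0$ of Theorem 2. Put $\chi=\chi(B,\bar h)$. By Theorems 1 and 2, it suffices to prove that $\chi/8$ iterations are needed.

Choose an infeasible point $u^0$, with residual $\omega=\|(Bu^0-\bar h)_+\|$, whose distance to $\{u:Bu\le\bar h\}$ is at least $\frac23\chi\omega/\|B\|$. We use the right-hand side $\theta h$ for a small $\theta>0$. It is feasible, and in case (ii) it corresponds to $\theta b$.

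Writing $r=(u,v)$, we have $f=f_1(u,\alpha)+f_2(v)$, where

$$f_1(u,\alpha)=\tfrac12\|(Bu-\alpha\theta\bar h)_+\|^2 .$$

Start at $u=u^0$, $\alpha=1/\theta$, and a minimizer $v$ of $f_2$. Then $v$ never changes.

The zeros of $f_1$ nearest to $(u^0,1/\theta)$ stay at bounded distance from that point as $\theta\to0$. They therefore satisfy $\alpha\theta\to1$, and their $u$-components accumulate only at solutions of $Bu\le\bar h$. For small $\theta$, the initial distance to the minimizers is thus at least $\frac12\chi\omega/\|B\|$.

The matrix $(B,-\theta\bar h)$ has squared norm at most $L$. Hence $f_1$ does not increase along the iteration, and each step has length at most $\gamma\sqrt L\,\omega\le2\omega/\|B\|$. Halving the distance takes at least $\chi/8$ steps. □

More generally, consider an iteration bound that grows like a positive power of the size and of the Hoffman constant or circuit imbalance, as in [1,2]. By Theorem 1 and Corollary 1, no choice of a fixed affine reformulation or extended formulation makes such a bound polynomial for all linear programs. This remains true with unlimited preprocessing of the constraint matrix.

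The results have the following limits. The starting point in Corollary 2 is a worst-case one. Methods whose cost depends only on the logarithm of a condition number, such as that of [3], are not affected. Neither are methods that change the matrix in response to $b$. We have not optimized the exponent $1/13$, and we do not know whether the factor $\Lambda$ can be removed from Theorem 2.
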